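\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\qedsymbol}{$\boxtimes$}
\newcommand{\N}{\mathsf{N}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lfin}{L_{\mathrm{fin}}}
\newcommand{\Can}{\mathrm{Can}}
\newcommand{\Local}{\mathrm{Local}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\Bits}{\mathrm{Bits}}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\Grid}{\mathrm{Grid}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\suc}{\mathit{suc}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\mk}{\mathit{mark}}

\title{Blameworthiness in Games with Partially Ordered Moves}
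\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a security game, the attacker sees the move of the defender. This paper considers deterministic games with finitely many agents in which an arbitrary partial order specifies who sees whose move. Each member of a coalition follows a pure strategy based on her own observations. The paper determines the orders for which the logic of coalition blameworthiness has an effective axiomatization. If the order contains no crown, then the logic is decidable and has the finite model property, even though blameworthiness involves branching quantifiers. If the order contains a crown, then the logic is $\Pi^1_1$-hard, and the logic of finite games is $\Pi^0_1$-complete. Thus, neither has a sound and complete effective logical system.
\end{abstract}

\section{Introduction}

According to the principle of alternative possibilities, discussed by Frankfurt~\cite{f69}, one is to blame for a fact only if one could have prevented it. Naumov and Tao turned this principle into a modality and axiomatized it in two settings. In strategic games~\cite{nt19}, no agent sees the move of another. In security games~\cite{nt20}, one attacker sees the move of one defender. The two systems differ substantially. Naumov and Tao attributed the difference to the asymmetry of information and asked for axioms for other extensive form games. In this paper we ask which patterns of asymmetric information have a complete logic of blameworthiness at all. We answer this question for all patterns given by finite partial orders.

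Consider an airport with two terminals. Defender $d_i$ decides whether to use dogs in Terminal $i$. Attacker $a_i$ watches only this terminal and then strikes either in the morning or in the evening. The plot succeeds if the strikes are simultaneous, unless both terminals have dogs, in which case the strikes must come at different times. (This is the game behind the inequality of Clauser et al.~\cite{chsh69}.) Strategies that succeed in the three cases where some terminal has no dogs must always name the same time. Hence, they fail in the fourth case. Thus, under any action profile $s$,
$$
s\Vdash\neg\B_{\{a_1,a_2\}}(\mbox{``The plot fails.''}),
$$
where $\B_C\phi$ means that coalition $C$ is blamable for $\phi$. Suppose now that $a_2$ watches both terminals. Then $a_1$ can always strike in the morning and $a_2$ can adjust, so the attackers are blamable for every failure.

In the first version of the game, the ability of the attackers to guarantee $\phi$ is expressed by Henkin's branching quantifier~\cite{h61}:
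$$
\exists f\,\exists g\,\forall x\,\forall y\;\phi(x,f(x),y,g(y)).
$$
This is not a first-order property of the game~\cite{bg86}. For instance, let the defenders choose vertices of a graph and the attackers choose one of three colors. The attackers can guarantee that equal vertices get equal colors and adjacent vertices get different colors if and only if the graph is 3-colorable. Incomparable observations of this kind are a well-known source of undecidability in distributed synthesis~\cite{pr90,fs05}, and decidability is usually restored by assuming that information is hierarchical~\cite{bmmrv21}. Independence-friendly logic with equality is undecidable already with two variables~\cite{kklv14}.

\begin{figure}[ht]
\centering
\begin{tabular}{l|ccc}
 & Defender $d_1$ & Defender $d_2$ & Defender $d_3$\\ \hline
Attacker $a_1$ & watches & watches & \\
Attacker $a_2$ & & watches & watches\\
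Attacker $a_3$ & watches & & watches
\end{tabular}
\caption{The smallest crown.}\label{crown figure}
\end{figure}

We show that incomparable observations alone do not make the logic of blameworthiness undecidable. Among partial orders, the only obstacle is a {\em crown}: the pattern of Figure~\ref{crown figure} or a longer cycle of the same kind. Our results are the following.
\begin{enumerate}
\item If the order has no crown, then each satisfiable formula is satisfied in a finite game of computably bounded size, so the logic is decidable. When the order is a part of the input, no algorithm runs in elementary time.
\item If the order has a crown, then the logic is $\Pi^1_1$-hard, so it is not even arithmetical. It is $\Pi^1_1$-complete if, in addition, no agent both observes and is observed. The logic of finite games over an order with a crown is $\Pi^0_1$-complete, already for the blameworthiness of single agents.
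\item For each order there is a formula satisfiable over this order and over no other order on the same agents. Thus, different orders have different logics, and the dichotomy extends to sets of orders.
\end{enumerate}

Games with partially ordered moves appear as partially nested information structures in team theory~\cite{hc72} and as spacetime games~\cite{f20}. Counterfactual responsibility in multi-step games is studied in~\cite{ydjal19,bfm21,s24}. These works concern its definition, expressive power, and verification in a given game. The closest results on validity that we know are about first-order definable modalities. Group STIT logic is undecidable~\cite{hs08} and has decidable fragments~\cite{s12}. The product logic $\mathbf K\times\mathbf K$ is decidable~\cite{gs98} and nonelementary~\cite{gjl15}. We reduce the latter logic to the crown-free case in Section~\ref{complexity section}.

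Our decidability proof treats the agents in an order given by nest points of a hypergraph~\cite{bk80}, as is done for $\beta$-acyclic propositional formulae in~\cite{ops13}. Its main step is a construction that bounds the number of actions of one agent while preserving both the existence and the {\em nonexistence} of joint strategies. Our lower bounds use tiling problems and the familiar technique of simulating equality with three variables, see~\cite{m80}. To obtain $\Pi^1_1$-hardness, we express reachability by the {\em absence} of blame.

\section{Syntax and Semantics}

Fix a finite nonempty set $\Ag$ of agents and a countably infinite set of propositional variables. A coalition is a nonempty subset of $\Ag$. Language $\Phi$ is given by the grammar
$$
\phi:=p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\B_C\phi,
$$
where $C$ is a coalition. Language $\Phi^+$ also has formulae $\HH_C\phi$, read as ``coalition $C$ can force $\phi$''. Other Boolean connectives are abbreviations. We omit braces around single agents.

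An {\em observation order} is a strict partial order $\prec$ on $\Ag$. We read $b\prec a$ as ``$a$ observes $b$''. Transitivity means that whoever sees a move also sees what the mover saw. Let
$$
P_a=\{b\;|\;b\prec a\},\qquad P_C=\bigcap_{a\in C}P_a.
$$
A set $U\subseteq\Ag$ is {\em closed} if $P_a\subseteq U$ for each $a\in U$. Set $P_C$ is closed and disjoint from $C$.

\begin{definition}
A game over $\prec$ consists of a nonempty set $\Delta_a$ of actions for each agent $a$ and a set $\pi(p)\subseteq\prod_{a\in\Ag}\Delta_a$ for each variable $p$. It is finite if all sets $\Delta_a$ are finite.
\end{definition}

Let $\Delta_S=\prod_{a\in S}\Delta_a$. Elements of $\Delta_\Ag$ are {\em profiles}. We write $s|S$ for the restriction of $s$ to $S$, and $s=_S t$ if $s|S=t|S$. The classes of $=_{P_a}$ are called {\em $a$-cells}. If the agents are listed in any linear order extending $\prec$, then the game becomes an extensive form game in which the $a$-cells give the information sets of agent $a$.

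A {\em strategy} $f$ of coalition $C$ consists of a function $f_a:\Delta_{P_a}\to\Delta_a$ for each $a\in C$. Profile $t$ {\em follows} $f$ if $t_a=f_a(t|P_a)$ for each $a\in C$.

\begin{definition}\label{sat}
For any profile $s$ of a game and any formula of $\Phi^+$,
\begin{enumerate}
\item $s\Vdash p$ if $s\in\pi(p)$,
\item $s\Vdash\neg\phi$ if $s\nVdash\phi$,
\item $s\Vdash\phi\to\psi$ if $s\nVdash\phi$ or $s\Vdash\psi$,
\item $s\Vdash\N\phi$ if $t\Vdash\phi$ for each profile $t$,
\item $s\Vdash\HH_C\phi$ if $C$ has a strategy $f$ such that $t\Vdash\phi$ for each profile $t=_{P_C}s$ that follows $f$,
\item $s\Vdash\B_C\phi$ if $s\Vdash\phi$ and $s\Vdash\HH_D\neg\phi$ for some coalition $D\subseteq C$.
\end{enumerate}
\end{definition}

Thus, a coalition is blamable for a true statement if some of its members, given what all of them had seen, could have prevented it. For two agents $d\prec a$, modalities $\B_a$ and $\B_d$ are the modalities $\mathsf A$ and $\mathsf D$ of~\cite{nt20}.\footnote{There, the attacker's set of actions may depend on the defender's action. Mapping one large set onto each of these sets turns such a game into one of ours and preserves the truth of all formulae.} For the empty order, item 6 is the definition from~\cite{nt19}, applied to games in which each profile has exactly one outcome. A player who moves several times and remembers her moves is a linearly ordered coalition. For her, item 6 says that at one of her moves she had a strategy to prevent $\phi$, as in~\cite{bfm21,s24}.

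A formula {\em depends only on} $S\subseteq\Ag$ in a game if it has the same truth value under any profiles $s=_St$. For example, $\HH_C\phi$ depends only on $P_C$. The next lemma follows by induction along $\prec$.

\begin{lemma}\label{play lemma}
Let $f$ be a strategy of $C$. Any choice of actions of the agents outside $C$ extends to a unique profile that follows $f$. The action of an agent $a$ in this profile is determined by the actions chosen for $(P_a\cup\{a\})\setminus C$. \qed
\end{lemma}

\section{Crowns}

\begin{definition}
A crown of length $k\ge3$ consists of agents $d_1,\dots,d_k,a_1,\dots,a_k$, with indices taken modulo $k$, such that $d_j\prec a_i$ iff $j\in\{i,i+1\}$. An order without crowns is crown-free.
\end{definition}

By transitivity, the $2k$ agents of a crown are distinct, and no relations other than the listed ones hold between them. Hence, the following orders are crown-free:
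\begin{itemize}
\item all orders on at most five agents,
\item unions of two chains, which describe two players who each make several moves,
\item orders in which each set $P_a$ is a chain, such as trees of command,
\item orders in which the sets $P_a$ are nested, such as rounds of simultaneous public moves.
\end{itemize}

For a nonempty set $\K$ of observation orders on $\Ag$, let $L(\K)$ be the set of formulae of $\Phi$ true under all profiles of all games over the orders in $\K$. Define $\Lfin(\K)$ in the same way using only finite games. Our main result is the following.

\begin{theorem}\label{main theorem}
\begin{enumerate}
\item If all orders in $\K$ are crown-free, then $L(\K)=\Lfin(\K)$ and this set is decidable.
\item Otherwise, $L(\K)$ is $\Pi^1_1$-hard and $\Lfin(\K)$ is $\Pi^0_1$-complete. The latter remains true if only single-agent coalitions are allowed in formulae.
\end{enumerate}
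\end{theorem}

Call a logical system {\em effective} if its set of theorems is recursively enumerable. By Theorem~\ref{main theorem}, each of $L(\K)$ and $\Lfin(\K)$ is the set of theorems of an effective system if and only if all orders in $\K$ are crown-free. We prove the two parts of the theorem in the next two sections.

\section{Decidability}

In this section we regard $\B_C\phi$ as an abbreviation for $\phi\wedge\bigvee_{\varnothing\ne D\subseteq C}\HH_D\neg\phi$. We make the action sets finite one at a time.

\begin{definition}
An agent $e$ of a closed set $U$ is removable from $U$ if no agent of $U$ observes $e$ and the sets $P_c\cap U$, where $e\prec c$, are linearly ordered by inclusion.
\end{definition}

\begin{lemma}[reduction lemma]\label{reduction lemma}
Let $e$ be removable from a closed set $U$, and let $Z=\Ag\setminus U$. Suppose that formula $\phi$ is satisfied in a game $G$ in which $\Delta_Z$ is finite. Then $\phi$ is satisfied in a game $G'$ over the same order such that $\Delta'_a=\Delta_a$ for each $a\in Z$ and $|\Delta'_e|$ is bounded by a computable function of $\phi$, $|\Ag|$, and $|\Delta_Z|$.
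\end{lemma}

This lemma holds for all observation orders. Its proof takes the next three subsections, in which $e$, $U$, $Z$, $\phi$, and $G$ are fixed.

Informally, agent $e$ will choose from a finite set of {\em names}. The old action denoted by a name depends on the moves of other agents. A coalition might exploit this dependence. To prevent that, we let the other agents attach to their actions {\em tags} that constrain how the names are interpreted. Each strategy of a coalition will be answered by one fixed tag for each outsider. Since these tags are fixed, they carry no information to the members who observe them.

\subsection{Preliminaries}

Consider a subformula $\theta=\HH_C\psi$ of $\phi$. For each element of $\Delta_{P_C}$ under which $\theta$ is true, choose a strategy that witnesses it. All members of $C$ observe $P_C$, so these strategies combine into one strategy $f^\theta$ such that
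\begin{equation}\label{witness eq}
\mbox{if $t\Vdash\theta$ and $t$ follows $f^\theta$, then $t\Vdash\psi$.}
\end{equation}
For each $a\in C$, take a new variable $w^\theta_a$ and make it true in $G$ under exactly those profiles $t$ for which $t_a=f^\theta_a(t|P_a)$. It depends only on $P_a\cup\{a\}$. Let $\Sigma$ consist of the subformulae of $\phi$ and all these variables.

The sets $(P_c\cap U)\setminus\{e\}$, where $e\prec c$, are closed, contain $P_e$, and form a chain. By adding one minimal missing agent at a time, refine this chain to a chain of closed sets
$$
P_e=Y_0\subset Y_1\subset\dots\subset Y_r=U\setminus\{e\},\qquad Y_i=Y_{i-1}\cup\{y_i\}.
$$
Thus, if $e\prec c$, then $c\in Z$ and $P_c\cap U=Y_i\cup\{e\}$ for some $i$. We write profiles as triples $(u,\alpha,z)\in\Delta_{Y_r}\times\Delta_e\times\Delta_Z$.

Let $\Sigma_i$ be the set of formulae of $\Sigma$ that depend only on $Y_i\cup\{e\}\cup Z$ in $G$. Then $\Sigma_0\subseteq\dots\subseteq\Sigma_r=\Sigma$.

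\begin{definition}
For $u\in\Delta_{Y_i}$ and $\alpha,\beta\in\Delta_e$, let $\alpha\equiv_u\beta$ if, for each $z\in\Delta_Z$, the profiles extending $(u,\alpha,z)$ and $(u,\beta,z)$ satisfy the same formulae of $\Sigma_i$.
\end{definition}

For $i\ge1$, relation $\equiv_u$ refines $\equiv_{u|Y_{i-1}}$. Each of these equivalence relations has at most $q=2^{|\Sigma|\cdot|\Delta_Z|}\ge2$ classes.

\subsection{Reduced Game}

Let $\kappa=1+|\Delta_Z|^{|\Delta_Z|}$ and $J=\{1,\dots,q(\kappa q)^r\}$.

\begin{definition}
Let $\Delta'_e=J$, and let $\Delta'_a=\Delta_a$ for $a\in Y_0\cup Z$. For $i=1,\dots,r$ in turn, let $\Delta'_{y_i}=\Delta_{y_i}\times\Lambda_i$, where the set $\Lambda_i$ of tags consists of all functions from $\Delta'_{Y_{i-1}}\times J$ to $\{1,\dots,\kappa\}$.
\end{definition}

For $u\in\Delta'_{Y_i}$, let $\bar u\in\Delta_{Y_i}$ be the result of erasing the tags.

\begin{definition}\label{block definition}
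For each $u\in\Delta'_{Y_i}$ we choose, by recursion on $i$, a partition of $J$ into $u$-blocks and a function $h_u:J\to\Delta_e$ that is constant on each $u$-block.

If $i=0$, split $J$ into $q$ blocks of equal size and let $h_u$ take a value in each class of $\equiv_u$.

If $i\ge1$, let $v=u|Y_{i-1}$ and let $\lambda$ be the tag of $y_i$ in $u$. Cut each $v$-block into at most $\kappa$ nonempty sets according to the value of $\lambda(v,\cdot)$. Call these sets $(v,\lambda)$-pieces. Consider a piece $E$, and let $\alpha$ be the value of $h_v$ on it.
\begin{enumerate}
\item If $|E|<q$, then $E$ is a $u$-block and $h_u$ has value $\alpha$ on it.
\item Otherwise, split $E$ into $q$ many $u$-blocks, each of size at least $\lfloor|E|/q\rfloor$. Choose the values of $h_u$ on them inside the $\equiv_{\bar v}$-class of $\alpha$, so that each $\equiv_{\bar u}$-class contained in this class is represented.
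\end{enumerate}
\end{definition}

Since the relations $\equiv$ refine each other, for all $u\in\Delta'_{Y_r}$, $j\in J$, and $i\le r$,
\begin{equation}\label{coherence eq}
h_u(j)\equiv_{\bar u|Y_i}h_{u|Y_i}(j).
\end{equation}

\begin{definition}
Let $\rho(u,j,z)=(\bar u,h_u(j),z)$. Game $G'$ has action sets $\Delta'_a$ and valuation $\pi'(p)=\rho^{-1}(\pi(p))$.
\end{definition}

\begin{lemma}\label{locality lemma}
Let $S$ be a set of the form $P_C$ or $P_a\cup\{a\}$. If $\psi\in\Sigma$ depends only on $S$ in $G$, then the truth value of $\psi$ under $\rho(s)$ is determined by $s|S$.
\end{lemma}
\begin{proof}
If $e\notin S$, then $s|S$ determines $\rho(s)|S$. If $e\in S$, then $S\cap U=Y_i\cup\{e\}$ for some $i$, so $\psi\in\Sigma_i$. Let $s=(u,j,z)$. By~(\ref{coherence eq}), formula $\psi$ has the same truth value under $\rho(s)$ and under $(\bar u,h_{u|Y_i}(j),z)$. The restriction of the latter profile to $S$ is determined by $s|S$.
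\end{proof}

The next lemma finds a name for each old action. It also records how much one needs to know to carry out each step of the search.

\begin{lemma}\label{naming lemma}
Let $\alpha\in\Delta_e$ and $u\in\Delta'_{Y_r}$. Write $u_i$ for $u|Y_i$ and $\lambda_i$ for the tag of $y_i$ in $u$. One can choose nonempty sets
$E_0\supseteq E_1^-\supseteq E_1\supseteq\dots\supseteq E_r^-\supseteq E_r$
so that
\begin{enumerate}
\item $E_i$ is a $u_i$-block, determined by $\alpha$ and $u_i$, and $h_{u_i}(j)\equiv_{\bar u_i}\alpha$ for $j\in E_i$,
\item $E_i^-$ is a $(u_{i-1},\lambda_i)$-piece, determined by $\alpha$, $u_{i-1}$, and $\lambda_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain $|E_i|\ge(\kappa q)^{r-i}$ and resolve all ties in favor of the set with the least element. Block $E_0$ exists by Definition~\ref{block definition}. Let $E_i^-$ be a largest piece of $E_{i-1}$. Then $|E_i^-|\ge q(\kappa q)^{r-i}$, so item 2 of Definition~\ref{block definition} splits it into blocks of size at least $(\kappa q)^{r-i}$. One of them represents the $\equiv_{\bar u_i}$-class of $\alpha$. Let it be $E_i$.
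\end{proof}

Let $\nu(u,\alpha)=\min E_r$. Since $\Sigma_r=\Sigma$, for each $z\in\Delta_Z$,
\begin{equation}\label{naming eq}
\mbox{$\rho(u,\nu(u,\alpha),z)$ and $(\bar u,\alpha,z)$ satisfy the same formulae of $\Sigma$.}
\end{equation}

\subsection{Preservation of Strategies}

\begin{lemma}\label{no loss lemma}
If $\theta=\HH_C\psi\in\Sigma$ and $\rho(s)\Vdash\theta$, then $C$ has a strategy $f'$ in $G'$ such that $\rho(t)\Vdash\psi$ for each profile $t=_{P_C}s$ of $G'$ that follows $f'$.
\end{lemma}
\begin{proof}
Consider $a\in C$ and $o\in\Delta'_{P_a}$. We first find a profile $t$ extending $o$ such that $\rho(t)\Vdash w^\theta_a$.

If $a=e$, choose $t_e$ so that $h_o(t_e)\equiv_o f^\theta_e(o)$. This suffices by~(\ref{coherence eq}), because $w^\theta_e\in\Sigma_0$. If $a\ne e$, take any profile $t$ extending $o$ and replace the action of $a$ with $f^\theta_a(\rho(t)|P_a)$, adding an arbitrary tag if one is required. Apart from coordinate $a$, this can affect only coordinate $e$ of $\rho(t)$, and only if $a\in U$. In that case $e\notin P_a$. Thus, $\rho(t)|P_a$ is unchanged, and the new profile is as required.

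Let $f'_a(o)$ be the action of $a$ in the profile just found. Now let $t=_{P_C}s$ be any profile that follows $f'$. By Lemma~\ref{locality lemma}, $\rho(t)\Vdash\theta$ and $\rho(t)\Vdash w^\theta_a$ for each $a\in C$. Therefore, $\rho(t)\Vdash\psi$ by~(\ref{witness eq}).
\end{proof}

The converse is the core of the proof.

\begin{lemma}\label{no gain lemma}
Let $\HH_C\psi\in\Sigma$. Suppose that $C$ has a strategy $f'$ in $G'$ such that $\rho(t')\Vdash\psi$ for each profile $t'=_{P_C}s$ of $G'$ that follows $f'$. Then $\rho(s)\Vdash\HH_C\psi$.
\end{lemma}
\begin{proof}
Call agent $y_i$ {\em free} if $y_i\notin C\cup P_C$. Below we choose, from $f'$ and $s$ alone, a tag $\lambda_i$ for each free $y_i$. Given these tags, we lift each profile $t$ of $G$ to a profile $t'$ of $G'$:
$$
t'_a=
\begin{cases}
s_a, & \mbox{if } a\in P_C,\\
f'_a(t'|P_a), & \mbox{if } a\in C,\\
(t_a,\lambda_i), & \mbox{if $a=y_i$ is free},\\
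\nu(t'|Y_r,t_e), & \mbox{if } a=e\notin C\cup P_C,\\
t_a, & \mbox{otherwise.}
\end{cases}
$$
This recursion treats first $Y_r$, then $e$, and then $Z$, respecting $\prec$. Profile $t'$ follows $f'$ and $t'=_{P_C}s$. Thus, $\rho(t')\Vdash\psi$ for every $t$.

For $0\le i\le r$, let $i^+$ be the largest $m\in\{i,\dots,r\}$ such that none of $y_{i+1},\dots,y_m$ is free. Either $i^+=r$ or $y_{i^++1}$ is free. Since all sets $Y_m$ are closed,
\begin{equation}\label{lookahead eq}
\mbox{$t'|Y_{i^+}$ is determined by $t'|Y_i$.}
\end{equation}

\noindent{\bf Case I:} $e\notin C\cup P_C$. For a free agent $y_i$, let
$$
C_i=\{c\in C\;|\;e\prec c\mbox{ and }P_c\cap U\subseteq Y_{i-1}\cup\{e\}\}\subseteq Z.
$$
For $v\in\Delta'_{Y_{i-1}}$ and $j\in J$, the {\em response} of $C_i$ to $(v,j)$ is the function from $\Delta_Z$ to $\Delta_{C_i}$ that sends $z$ to the tuple of actions $f'_c((v,j,z)|P_c)$, $c\in C_i$. There are fewer than $\kappa$ functions from $\Delta_Z$ to $\Delta_{C_i}$. Number them, and let $\lambda_i(v,j)$ be the number of the response to $(v,j)$.

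\begin{claim}\label{uniformity claim}
For $a\ne e$, action $t'_a$ is determined by $t|(P_a\cup\{a\})$. For $a\in C$, it is determined by $t|P_a$.
\end{claim}
\begin{proof}[Proof of Claim]
Use induction along $\prec$. The step is immediate unless $a\in C$ and $e\prec a$. In that case, let $P_a\cap U=Y_i\cup\{e\}$ and $m=i^+$. Restriction $t|P_a$ determines $t_e$ and, by the induction hypothesis, $t'|(P_a\setminus\{e\})$. By~(\ref{lookahead eq}), it also determines $t'|Y_m$.

If $m=r$, then it determines $t'_e$, and hence $t'_a$. If $m<r$, then $y_{m+1}$ is free and has the fixed tag $\lambda_{m+1}$. Apply Lemma~\ref{naming lemma} to $\alpha=t_e$ and $u=t'|Y_r$. By its item 2, $t|P_a$ determines the piece $E^-_{m+1}$, which contains $t'_e$. The response of $C_{m+1}$ to $(t'|Y_m,j)$ is the same for all $j$ in this piece. Since $a\in C_{m+1}$, this response and $t'|(P_a\cap Z)$ determine $t'_a$.
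\end{proof}

By Claim~\ref{uniformity claim}, we can define a strategy $f$ of $C$ in $G$ by letting $f_a(t|P_a)$ be $t'_a$ with its tag, if any, erased. Suppose that $t=_{P_C}\rho(s)$ and $t$ follows $f$. Then erasing the tags from $t'$ gives $t$ in each coordinate other than $e$. In other words, $t'=(u,\nu(u,t_e),z)$ and $t=(\bar u,t_e,z)$ for some $u$ and $z$. Hence, $t\Vdash\psi$ by~(\ref{naming eq}). Therefore, $\rho(s)\Vdash\HH_C\psi$.

\medskip
\noindent{\bf Case II:} $e\in C\cup P_C$. For $o\in\Delta_{Y_0}$, let $j^*(o)$ be $f'_e(o)$ if $e\in C$ and $s_e$ if $e\in P_C$. Thus, $t'_e=j^*(t'|Y_0)$. For each free $y_i$, let $\lambda_i(v,j)$ be $1$ if $j=j^*(v|Y_0)$ and $2$ otherwise.

Let $m=0^+$. If $m<r$, then $\{t'_e\}$ is a $(t'|Y_m,\lambda_{m+1})$-piece. Since $q\ge2$, item 1 of Definition~\ref{block definition} applies to this singleton at step $m+1$ and at all later steps. Thus, whether or not $m<r$,
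\begin{equation}\label{freeze eq}
\rho(t')_e=h_{t'|Y_m}(t'_e).
\end{equation}
The fourth clause of the lifting is not used in this case. So, by induction along $\prec$, action $t'_a$ is determined by $t|(P_a\cup\{a\})$ for each $a$, and by $t|P_a$ for $a\in C$. For $a\in C\setminus\{e\}$, define $f_a$ as in Case I.

Suppose that $e\in C$. Let $f_e(t|P_e)=h_{t'|Y_m}(t'_e)$, which is well defined by~(\ref{lookahead eq}). If $t=_{P_C}\rho(s)$ and $t$ follows $f$, then $\rho(t')=t$ by~(\ref{freeze eq}), so $t\Vdash\psi$. Therefore, $\rho(s)\Vdash\HH_C\psi$.

Suppose that $e\in P_C$. Then $C\subseteq Z$, and hence $P_C\cap U=Y_m\cup\{e\}$. Let $\tilde s$ be the profile $\rho(s)$ with the action of $e$ replaced by $h_{s|Y_m}(s_e)$. If $t=_{P_C}\tilde s$ and $t$ follows $f$, then again $\rho(t')=t$ by~(\ref{freeze eq}). Thus, $\tilde s\Vdash\HH_C\psi$. Since $\HH_C\psi\in\Sigma_m$, statement~(\ref{coherence eq}) implies that $\rho(s)\Vdash\HH_C\psi$.
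\end{proof}

\begin{lemma}[truth lemma]\label{truth lemma}
For each $\psi\in\Sigma$ and each profile $s$ of $G'$, we have $s\Vdash\psi$ in $G'$ iff $\rho(s)\Vdash\psi$ in $G$.
\end{lemma}
\begin{proof}
Use induction on $\psi$. The cases of variables and Boolean connectives are immediate. By~(\ref{naming eq}), each profile of $G$ satisfies the same formulae of $\Sigma$ as some profile in the range of $\rho$. This gives the case of $\N$. The case of $\HH_C$ follows from Lemma~\ref{no loss lemma}, Lemma~\ref{no gain lemma}, and the induction hypothesis.
\end{proof}

By~(\ref{naming eq}) and Lemma~\ref{truth lemma}, formula $\phi$ is satisfied in $G'$. Also, $|\Delta'_e|\le q(\kappa q)^{|\Ag|}$. This completes the proof of Lemma~\ref{reduction lemma}.

\subsection{Finite Game Theorem}

We use the following theorem of Brouwer and Kolen~\cite{bk80}. Let $\mathcal F$ be a family of subsets of a finite nonempty set $U$. Suppose that there are no $k\ge3$, elements $x_1,\dots,x_k\in U$, and sets $F_1,\dots,F_k\in\mathcal F$ such that $x_j\in F_i$ iff $j\in\{i,i+1\}$ modulo $k$. Then $U$ has a {\em nest point}: an element such that the sets of $\mathcal F$ containing it are linearly ordered by inclusion.

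\begin{lemma}\label{removable lemma}
In a crown-free order, each nonempty closed set $U$ has a removable agent.
\end{lemma}
\begin{proof}
The family $\{P_c\cap U\;|\;c\in\Ag\}$ satisfies the above assumption, so it has a nest point $x$. Let $e$ be a maximal element of $U$ such that $x\preceq e$. If $e\prec c$, then $P_c\cap U$ contains $x$. Hence, all such sets form a chain.
\end{proof}

\begin{theorem}\label{finite game theorem}
If $\phi\in\Phi^+$ is satisfied in a game over a crown-free order, then it is satisfied in a game over the same order whose number of profiles is bounded by a computable function of $\phi$ and $|\Ag|$.
\end{theorem}
\begin{proof}
Start with $U=\Ag$, so that $Z=\varnothing$ and $|\Delta_Z|=1$. While $U$ is not empty, choose $e$ by Lemma~\ref{removable lemma}, apply Lemma~\ref{reduction lemma}, and replace $U$ with the closed set $U\setminus\{e\}$. A step might enlarge the action sets of the agents who remain in $U$. However, it does not change those in $Z$, and the bound for $e$ does not depend on those in $U$. After $|\Ag|$ steps, all action sets are computably bounded.
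\end{proof}

Part 1 of Theorem~\ref{main theorem} follows. Indeed, $\K$ is finite, and for each of its orders one can evaluate $\neg\phi$ in all games within the bound, under all valuations of the variables of $\phi$.

\section{Non-Axiomatizability}

\subsection{Defining the Order}

Reserve two variables $p_a$ and $v_a$ for each agent $a$. A game is {\em standard} over a nonempty set $M$ if $\Delta_a=M\times\{0,1\}\times\{0,1\}$ for each agent $a$, and $p_a$ and $v_a$ state that the second and the third component of her action, respectively, is $1$. We use the abbreviations
\begin{align*}
\Can_a(\phi)&:=\N(\phi\vee\B_a\neg\phi),\\
\Bits&:=\textstyle\bigwedge_{a}\big(\Can_a(v_a\wedge p_a)\wedge\Can_a(v_a\wedge\neg p_a)\big),\\
\Local_a(\phi)&:=\N\big(\phi\leftrightarrow(\B_a\neg(\phi\wedge p_a)\vee\B_a\neg(\phi\wedge\neg p_a))\big),\\
\Open_a(\phi)&:=\N\neg\B_a(p_a\to\phi).
\end{align*}
The truth values of these formulae do not depend on the profile.

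\begin{lemma}\label{gadget lemma}
Formula $\Can_a(\phi)$ holds iff $\HH_a\phi$ is true under each profile. In particular, $\Bits$ holds in standard games. In any game in which $\Bits$ holds,
\begin{enumerate}
\item $\Local_a(\phi)$ holds iff $\phi$ depends only on $P_a$,
\item if $\Open_a(\phi)$ holds, then each $a$-cell contains a profile satisfying $\phi$,
\item if each profile agrees on $P_a\cup\{a\}$ with a profile satisfying $\phi$, then $\Open_a(\phi)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\Can_a(\phi)$ and consider an $a$-cell. Either $\phi$ is true throughout it or $\B_a\neg\phi$ is true somewhere in it. In both cases $\HH_a\phi$ is true on the cell. The converse is immediate.

1. Assume $\Local_a(\phi)$ and $s\Vdash\phi$. Then, on the $a$-cell of $s$, agent $a$ can force $\phi\wedge p_a$ or $\phi\wedge\neg p_a$. If $\phi$ were false somewhere in this cell, then the right side of the equivalence would be true there, a contradiction. Conversely, let $\phi$ depend only on $P_a$. Where $\phi$ is false, $a$ can force neither of the two conjunctions. Where it is true, she can force each of them, and one of them is false.

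2. Suppose that $\phi$ is false throughout an $a$-cell. Then $a$ can force $p_a\wedge\neg\phi$ there. The cell contains a profile satisfying $\neg p_a$, and $\B_a(p_a\to\phi)$ is true under it.

3. By the assumption, $a$ can never force $\neg\phi$.
\end{proof}

Let $\Ord_\prec$ be the conjunction of $\Bits$, the formulae $\Local_a(p_b)$ for all $b\prec a$, and the formulae $\Open_a(p_b)$ for all $b\not\prec a$ such that $b\ne a$.

\begin{lemma}\label{order lemma}
Formula $\Ord_\prec$ holds in each standard game over $\prec$. If it holds in a game over an observation order $\prec'$, then ${\prec'}={\prec}$.
\end{lemma}
\begin{proof}
The first statement follows from Lemma~\ref{gadget lemma}. For the second, suppose that $b\prec a$ but $b\not\prec' a$. In any profile, replace the action of $b$ first with one that forces $p_b$ and then with one that forces $\neg p_b$. The two results lie in the same $a$-cell, which contradicts $\Local_a(p_b)$.

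Suppose that $b\prec'a$ but $b\not\prec a$. Take a profile in which the action of $b$ forces $\neg p_b$. By the transitivity of $\prec'$, variable $p_b$ is false throughout the $a$-cell of this profile. This contradicts $\Open_a(p_b)$.
\end{proof}

\subsection{Encoding of Tilings}

For the rest of this section, fix an order $\prec$ in $\K$ that has a crown. Let $d_1,\dots,d_k,a_1,\dots,a_k$ be a shortest crown in it. For any agent $b$, let $I(b)=\{i\;|\;b\prec a_i\}$.

\begin{lemma}\label{shortest lemma}
Set $I(b)$ either contains all indices or is a subset of $\{i,i+1\}$ for some $i$.
\end{lemma}
\begin{proof}
Suppose that $I(b)$ has at least two elements and omits some index. Then there are distinct $i,j\in I(b)$ such that the cyclic interval $i+1,\dots,j-1$ is nonempty and disjoint from $I(b)$. Agents $b,d_{i+1},\dots,d_j$ and $a_i,\dots,a_j$ form a crown. By minimality, its length is $k$. Therefore, $I(b)=\{j,j+1\}$.
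\end{proof}

Partition the agents into four sets:
$$
W=\{b\;|\;I(b)=\{1,\dots,k\}\},\qquad X=\{b\;|\;1\in I(b),\ 2\notin I(b)\},
$$
$$
Y=\{b\;|\;I(b)=\{1,2\}\},\qquad Z=\{b\;|\;1\notin I(b)\}.
$$
Then $d_1\in X$, $d_2\in Y$, and the other agents of the crown are in $Z$. By Lemma~\ref{shortest lemma},
\begin{equation}\label{partition eq}
\begin{gathered}
P_{a_1}=W\cup X\cup Y,\qquad Y\subseteq P_{a_2}\subseteq W\cup Y\cup Z,\\
P_{a_k}\subseteq W\cup X\cup Z,\qquad P_{a_i}\subseteq W\cup Z\ \mbox{ for } 3\le i<k.
\end{gathered}
\end{equation}

Let $T$ be a finite set of Wang tiles with a distinguished tile $\tau_0$. We use two known results. The existence of a tiling of some torus $\mathbb Z_n\times\mathbb Z_n$ by $T$ is $\Sigma^0_1$-complete~\cite{gk72}. The existence of a {\em recurrent} tiling of $\mathbb N\times\mathbb N$, in which $\tau_0$ occupies infinitely many positions $(n,0)$, is $\Sigma^1_1$-complete~\cite{h85}.

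For each symbol $R\in\{\eq,\suc,\zero,\mk\}\cup T$, take three variables $R^{XY}$, $R^{YZ}$, and $R^{XZ}$. Take also variables $\epsilon_i$ for $3\le i<k$, and let $\delta$ be their conjunction ($\top$ if $k=3$). Formula $\Grid_T$ is the conjunction of $\Ord_\prec$ and the following, for all symbols $R$:
\begin{enumerate}
\item[G1.] $\Local_{a_1}(R^{XY})$, $\Local_{a_2}(R^{YZ})$, $\Local_{a_k}(R^{XZ})$, and $\Local_{a_i}(\epsilon_i)$ for $3\le i<k$,
\item[G2.] $\N(\delta\wedge\eq^{YZ}\to(R^{XY}\leftrightarrow R^{XZ}))$ and $\N(\delta\wedge\eq^{XY}\to(R^{YZ}\leftrightarrow R^{XZ}))$,
\item[G3.] $\Open_{a_1}(\delta\wedge\eq^{XZ})$, $\Open_{a_k}(\delta\wedge\eq^{YZ})$, and $\Open_{a_2}(\suc^{XY})$,
\item[G4.] $\N\bigvee_{\tau\in T}\tau^{XZ}$,
\item[G5.] $\N\neg(\delta\wedge\suc^{XY}\wedge\tau^{YZ}\wedge\sigma^{XZ})$ whenever tile $\sigma$ does not fit to the right of tile $\tau$,
\item[G6.] $\N\neg(\delta\wedge\suc^{YZ}\wedge\tau^{XZ}\wedge\sigma^{XY})$ whenever tile $\sigma$ does not fit above tile $\tau$.
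\end{enumerate}
This formula mentions only single-agent coalitions. Next, let $C=W\cup Z$ and let $\chi$ be the formula
$$
v_{a_2}\wedge v_{a_k}\wedge(\suc^{XZ}\to p_{a_k})\wedge
(p_{a_k}\wedge\eq^{XY}\to p_{a_2}\wedge\neg\mk^{XY})\wedge
(p_{a_2}\wedge\suc^{XY}\to p_{a_k}).
$$
Informally, to force $\chi$, agents $a_2$ and $a_k$ must agree in advance on a nonempty set of numbers that is closed under successor and has no marked elements. Formula $\Rec_T$ is the conjunction of
\begin{enumerate}
\item[R1.] $\neg\N\neg(\delta\wedge\eq^{XY}\wedge\eq^{YZ}\wedge\zero^{XZ})$,
\item[R2.] $\N(\delta\wedge\suc^{XY}\wedge\zero^{YZ}\to\zero^{XZ})$ and $\N(\delta\wedge\mk^{XY}\wedge\zero^{XZ}\to\tau_0^{XZ})$,
\item[R3.] $\neg\N\chi$ and $\N\neg\B_C\neg\chi$.
\end{enumerate}

\begin{lemma}\label{tiling to game}
If $T$ tiles a torus, then $\Grid_T$ holds in a finite game over $\prec$. If $T$ has a recurrent tiling, then $\Grid_T\wedge\Rec_T$ holds in a game over $\prec$.
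\end{lemma}
\begin{proof}
Let $M\times M$ be the tiled torus or quadrant. Interpret the symbols as binary relations on $M$:
\begin{itemize}
\item $\eq(n,m)$, $\suc(n,m)$, and $\zero(n,m)$ mean $n=m$, $n=m+1$, and $m=0$, respectively,
\item $\tau(n,m)$ means that tile $\tau$ is at $(n,m)$, and $\mk(n,m)$ means that $\tau_0$ is at $(n,0)$.
\end{itemize}
Take a standard game over $M$, and let $m_j$ be the first component of the action of $d_j$. Let $R^{XY}$, $R^{YZ}$, $R^{XZ}$, and $\epsilon_i$ state that $R(m_1,m_2)$, $R(m_2,m_3)$, $R(m_1,m_k)$, and $m_i=m_{i+1}$, respectively.

Since $\delta$ implies $m_3=m_k$, conditions G2 and G4--G6 hold. Formula $\Ord_\prec$ and G1 hold by Lemma~\ref{order lemma} and Lemma~\ref{gadget lemma}. The three formulae of G3 follow from item 3 of Lemma~\ref{gadget lemma}: change $m_3,\dots,m_k$ to $m_1$ for the first, $m_2,\dots,m_{k-1}$ to $m_k$ for the second, and $m_1$ to $m_2+1$ for the third.

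Let the tiling be recurrent. Conditions R1, R2, and $\neg\N\chi$ are immediate. Suppose that $s\Vdash\B_C\neg\chi$. Then $s\nVdash\chi$, and a strategy $f$ of a coalition $D\subseteq C$ witnesses $s\Vdash\HH_D\chi$. In each case below, the agents outside $D$ act as in $s$ unless stated otherwise, and the profile is completed by Lemma~\ref{play lemma}.

\noindent{\bf Case I:} some $a\in\{a_2,a_k\}$ is outside $D\cup P_D$. Let her make $v_a$ false. Then $\chi$ is false, a contradiction.

\noindent{\bf Case II:} one of $a_2,a_k$ is in $P_D$. Then $D$ contains no agent of the crown. Since $\chi$ depends only on the agents of the crown, it remains false, a contradiction.

\noindent{\bf Case III:} $a_2,a_k\in D$. Then $d_1,d_2\notin D\cup P_D$, so $\chi$ is true for all values of $m_1$ and $m_2$. Let these two values vary. By Lemma~\ref{play lemma}, number $m_k$ stays constant, and there are sets $S_1,S_2\subseteq\mathbb N$ such that $p_{a_k}$ is true iff $m_1\in S_1$, and $p_{a_2}$ is true iff $m_2\in S_2$. By the definition of $\chi$, we have $m_k+1\in S_1$. Moreover, $n\in S_1$ implies $n\in S_2$ and $\neg\mk(n,n)$, while $n\in S_2$ implies $n+1\in S_1$. Hence, $\tau_0$ is not at $(n,0)$ for any $n>m_k$, which contradicts recurrence.
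\end{proof}

\begin{lemma}\label{game to tiling}
If $\Grid_T$ holds in a finite game over $\prec$, then $T$ tiles a torus. If $\Grid_T\wedge\Rec_T$ holds in a game over $\prec$, then $T$ has a recurrent tiling.
\end{lemma}
\begin{proof}
Fix the actions of $W$. For the second statement, take them from a profile that witnesses R1. Write the profiles with these actions as triples $(x,y,z)\in\Delta_X\times\Delta_Y\times\Delta_Z$. Since $W\subseteq P_{a_i}$, the $a_i$-cell of such a profile consists of such profiles. By G1 and~(\ref{partition eq}), formulae $R^{XY}$, $R^{YZ}$, $R^{XZ}$, and $\delta$ are properties of $(x,y)$, $(y,z)$, $(x,z)$, and $z$, respectively. Call a triple {\em diagonal} if it satisfies $\delta\wedge\eq^{XY}\wedge\eq^{YZ}$.

\begin{claim}\label{diagonal claim}
Each pair $(x,y)$ satisfying $\eq^{XY}$ extends to a diagonal triple, and so does each $x\in\Delta_X$.
\end{claim}
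\begin{proof}[Proof of Claim]
By G3, for any $(x,y)$ there is $z$ such that $(x,y,z)\Vdash\delta\wedge\eq^{XZ}$. If $(x,y)$ satisfies $\eq^{XY}$, then this triple is diagonal by G2. In any case, by G3, its $a_k$-cell contains a triple $(x',y',z')$ satisfying $\delta\wedge\eq^{YZ}$. Triple $(x,y',z')$ satisfies this formula too. It lies in the same cell, so it also satisfies $\eq^{XZ}$. Thus, it is diagonal by G2.
\end{proof}

For diagonal triples, write $(x,y,z)\leadsto(x',y',z')$ if $\suc^{XZ}(x',z)$. By G2, for any diagonal triple $(x,y,z)$ and any $x'\in\Delta_X$,
\begin{equation}\label{successor eq}
\suc^{XZ}(x',z)\mbox{ iff }\suc^{XY}(x',y).
\end{equation}
By G3 and $Y\subseteq P_{a_2}$, such an $x'$ exists. Thus, by Claim~\ref{diagonal claim}, each diagonal triple has a $\leadsto$-successor.

Consider any infinite path $(x^0,y^0,z^0)\leadsto(x^1,y^1,z^1)\leadsto\cdots$. Let $R(n,m)$ mean $R^{XZ}(x^n,z^m)$. By G2, this is equivalent to $R^{XY}(x^n,y^m)$ and to $R^{YZ}(y^n,z^m)$. Also, $\suc(n+1,n)$ holds for all $n$. List the tiles starting with $\tau_0$, and put at $(n,m)$ the first tile $\tau$ such that $\tau(n,m)$. It exists by G4. Condition G5 at $(x^{n+1},y^n,z^m)$ and condition G6 at $(x^n,y^{m+1},z^m)$ show that this is a tiling. If the game is finite, then the path can be chosen periodic, which gives a tiling of a torus.

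Now assume $\Rec_T$. Call a diagonal triple {\em marked} if it satisfies $\mk^{XY}$.

\begin{claim}\label{reachability claim}
From each diagonal triple $\omega$, a marked triple is reachable in one or more steps.
\end{claim}
\begin{proof}[Proof of Claim]
Let $Q$ be the set of diagonal triples reachable from $\omega$ in one or more steps, and suppose that none of them is marked. Let $Q_Y$ be the set of second components of the triples in $Q$. Let $Q_X$ be the set of all $x$ such that $\suc^{XZ}(x,z)$ for the third component $z$ of some triple in $Q\cup\{\omega\}$. By G1, membership of $x$ in $Q_X$ is determined by $x|(X\cap P_{a_k})$. Recall also that $Y\subseteq P_{a_2}$.

Hence, by $\Bits$, coalition $C$ has the following strategy. Agent $a_k$ makes $v_{a_k}$ true and makes $p_{a_k}$ true iff $x\in Q_X$. Agent $a_2$ makes $v_{a_2}$ true and makes $p_{a_2}$ true iff $y\in Q_Y$. All other members act as in $\omega$. The actions of $a_2$ and $a_k$ do not affect the variables listed in G1, because no $a_i$ observes these agents.

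Each profile that follows this strategy satisfies the three implications in $\chi$. The first holds by the definition of $Q_X$. For the second, let $x\in Q_X$ and $\eq^{XY}(x,y)$. By Claim~\ref{diagonal claim}, pair $(x,y)$ extends to a diagonal triple. This triple is in $Q$, so it is not marked and $y\in Q_Y$. The third holds by~(\ref{successor eq}). Thus, $\B_C\neg\chi$ is true wherever $\chi$ is false, which contradicts R3.
\end{proof}

By R1 and Claim~\ref{reachability claim}, the path can be chosen so that $\zero(0,0)$ holds and infinitely many of its triples are marked. The first formula of R2 at $(x^{n+1},y^n,z^0)$ gives $\zero(n,0)$ for all $n$ by induction. The second formula at $(x^n,y^n,z^0)$ gives $\tau_0(n,0)$ whenever the $n$-th triple is marked. Therefore, the tiling is recurrent.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{main theorem}]
By Lemma~\ref{order lemma}, formula $\Grid_T$ can hold only in games over $\prec$. Thus, by Lemma~\ref{tiling to game} and Lemma~\ref{game to tiling}, $\neg(\Grid_T\wedge\Rec_T)\in L(\K)$ iff $T$ has no recurrent tiling, and $\neg\Grid_T\in\Lfin(\K)$ iff $T$ tiles no torus. Finally, $\Lfin(\K)$ is in $\Pi^0_1$ because finite counterexamples can be enumerated.
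\end{proof}

\section{Complexity}\label{complexity section}

First, we show that the $\Pi^1_1$ lower bound is exact for security games with many defenders and many attackers, in which each attacker watches some of the defenders.

\begin{theorem}
If $\prec$ has a crown and no agent both observes and is observed, then $L(\{\prec\})$ is $\Pi^1_1$-complete.
\end{theorem}
\begin{proof}
It suffices to show that satisfiability is in $\Sigma^1_1$. Express $\B_C$ through the modalities $\HH_D$. Let $Z$ be the set of agents who observe somebody. They are not observed, so they are removable one after another. By Lemma~\ref{reduction lemma}, we may assume that their action sets are finite.

A strategy of an agent outside $Z$ is just an action. Fix such actions for $C\setminus Z$. The strategies of $C\cap Z$ form a product of finite sets, and each profile $t=_{P_C}s$ that falsifies $\psi$ rules out a clopen subset of this product. By compactness, $s\Vdash\HH_C\psi$ iff there are actions of $C\setminus Z$ such that no finite set of these profiles rules out all strategies of $C\cap Z$.

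View the game, together with the truth sets of the subformulae, as a many-sorted structure with constants for the actions of $Z$. For each $n$, the statement that no $n$ profiles rule out all strategies is first-order, effectively in $n$. Thus, the correctness of the truth sets is expressed by a sentence of $L_{\omega_1\omega}$. By the downward L\"owenheim--Skolem theorem for this logic, a satisfiable formula is satisfied in a countable game with finite $\Delta_Z$. For such games, the correctness of the truth sets is an arithmetical condition, uniformly in the formula. Therefore, satisfiability is in $\Sigma^1_1$.
\end{proof}

Next, we turn to crown-free orders. Formulae of the logic $\mathbf K\times\mathbf K$ are evaluated at pairs of worlds of two Kripke frames. Modality $\Box_1$ moves the first world of a pair and $\Box_2$ moves the second. Satisfiability in this logic is not decidable in elementary time~\cite{gjl15}.

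\begin{theorem}
Given a finite set of agents, a crown-free order $\prec$ on it, and a formula, it is decidable whether the formula is in $L(\{\prec\})$, but not in elementary time.
\end{theorem}
\begin{proof}
Decidability follows from Theorem~\ref{finite game theorem}. Let $\phi$ be a formula of $\mathbf K\times\mathbf K$ of modal depth $n$. Take two chains $x_1\prec\dots\prec x_n$ and $y_1\prec\dots\prec y_n$. For $0\le i,j\le n$, add an agent $c_{ij}$ who observes exactly $x_1,\dots,x_i,y_1,\dots,y_j$. No three observed agents are pairwise incomparable, so the order is crown-free.

Take variables $g_i$ and $g'_i$ for $1\le i\le n$, and a variable $[\psi]_{ij}$ for each subformula $\psi$ of $\phi$ of modal depth at most $n-i-j$. Let $\phi^*$ be the conjunction of
\begin{enumerate}
\item $[\phi]_{00}$, $\Bits$, and all formulae $\Local_{c_{ij}}([\psi]_{ij})$, $\Local_{c_{i0}}(g_i)$, and $\Local_{c_{0j}}(g'_j)$,
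\item formulae stating, under $\N$, that each map $\psi\mapsto[\psi]_{ij}$ respects the Boolean connectives,
\item $\N([\Box_1\psi]_{ij}\wedge g_{i+1}\to[\psi]_{i+1,j})$ and $\Open_{c_{ij}}([\Box_1\psi]_{ij}\vee(g_{i+1}\wedge\neg[\psi]_{i+1,j}))$, and the symmetric formulae for $\Box_2$.
\end{enumerate}
Suppose that $\phi^*$ is satisfied. Let the worlds of the first frame be the sequences of actions of $x_1,\dots,x_i$ for $0\le i\le n$. The successors of such a sequence are its one-step extensions satisfying $g_{i+1}$. Define the second frame symmetrically. At a pair of sequences of lengths $i$ and $j$, where $i+j\le n$, evaluate each variable $p$ as $[p]_{ij}$. By Lemma~\ref{gadget lemma} and induction, each subformula $\psi$ of depth at most $n-i-j$ has the same truth value there as $[\psi]_{ij}$. Thus, $\phi$ is true at the pair of empty sequences.

Conversely, let $\phi$ be true at a pair $(w_0,w'_0)$. Take a standard game over the set of all pairs of worlds. Let $w_i$ be the first world of the pair chosen by $x_i$, and $w'_j$ the second world of the pair chosen by $y_j$. Let $g_i$ state that $w_i$ is a successor of $w_{i-1}$, define $g'_j$ similarly, and let $[\psi]_{ij}$ state that $\psi$ is true at $(w_i,w'_j)$. Then $\phi^*$ holds by Lemma~\ref{gadget lemma}. The order and $\phi^*$ are computable from $\phi$ in polynomial time.
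\end{proof}

\section{Conclusion}

For deterministic games with finitely many partially ordered moves and pure strategies, the logic of coalition blameworthiness has an effective axiomatization exactly when the order is crown-free. There is no middle ground: the logic is either decidable or $\Pi^1_1$-hard. In particular, the completeness theorem for one defender and one attacker~\cite{nt20} has no counterpart for the three defenders and three attackers of Figure~\ref{crown figure}.

For crown-free orders, our proof gives a decision procedure. It does not give a finite list of axiom schemata, and we do not know for which of these orders such a list exists. We also do not know the exact degree of undecidability for orders that have both a crown and a chain of three agents. Finally, the reduction lemma relies on the transitivity of observation, and Lemma~\ref{order lemma} distinguishes an order only from other partial orders. Thus, Theorem~\ref{main theorem} does not cover non-transitive patterns of observation or the class of all extensive form games.

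\end{document}
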